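# On the size of linear programs that solve the discrete lot-sizing and scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many inequalities a linear program needs to solve the discrete lot-sizing and scheduling problem with startup costs, for $T$ periods, a fixed number $m$ of items and worst-case demands. The program may use additional variables, but it must be exact for all time-dependent costs in a given class. For one item the answer is $\Theta(T\log T)$ under Wagner–Whitin costs and $\Theta(T^2)$ under general costs. For every fixed $m\ge 2$ it is $\Theta(T^{m+1})$ in both cases, so the dynamic programming formulation is optimal up to a constant factor.

*Keywords:* Lot-sizing; Polyhedral combinatorics; Extended formulations

## 1. Introduction

Polyhedral work on lot-sizing uses two devices to obtain small linear programs. One is to introduce additional variables, often the arcs of a dynamic program [5]. The other is to require exactness only for Wagner–Whitin costs, under which there is no speculative reason to produce early [10]. Both have been applied to the single-item discrete lot-sizing and scheduling problem (DLSP). Van Hoesel and Kolen [13] give an extended formulation of polynomial size for general costs. Van Eijl and van Hoesel [12] show that $O(T^2)$ inequalities in the original variables suffice for Wagner–Whitin costs, and they propose these inequalities as a tool for the multi-item problem.

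These results leave open how much either device can achieve, and whether the Wagner–Whitin assumption helps at all when several items share the machine. Lower bounds on the size of linear programs go back to Yannakakis [14]. Exponential bounds are known for several NP-hard problems [7]; for results on polynomially solvable problems see [6, 8, 15]. Bringmann, Dürr and Węgrzycki [3] prove that several dynamic programs for multi-machine scheduling have essentially optimal running time, assuming the strong exponential time hypothesis. We are not aware of an earlier superlinear lower bound on the size of linear programs for DLSP with a fixed number of items.

Here we find the optimal worst-case size for every fixed number of items, up to a constant factor and without complexity assumptions. For one item, Wagner–Whitin costs reduce it from $\Theta(T^2)$ to $\Theta(T\log T)$. For two or more items they save at most a constant factor. Section 2 contains the model and the statements, and Section 3 the proofs.

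## 2. Linear formulations of the DLSP

One machine makes items $1,\dots,m$ in periods $1,\dots,T$. In each period it is idle or produces one unit of one item. The demands $d^i_t\in\{0,1\}$ must be met without backlogging. The variables $x^i_t$ and $y^i_t$ indicate production and a startup of item $i$ in period $t$. As in [12], a double subscript denotes a sum over an interval of periods, so that $x^i_{1,t}=x^i_1+\dots+x^i_t$. The model is (cf. [11, 12])

$$\text{(DLSP)}\qquad \min\ \sum_{i=1}^m\sum_{t=1}^T\big(f^i_ty^i_t+c^i_tx^i_t\big) \tag{1}$$

subject to the following constraints for all $i$ and $t$:

$$x^i_{1,t}\ge d^i_{1,t},\qquad x^i_{1,T}=d^i_{1,T}, \tag{2}$$

$$x^i_t\le x^i_{t-1}+y^i_t\qquad (x^i_0=0), \tag{3}$$

$$x^1_t+\dots+x^m_t\le 1,\qquad x^i_t,\,y^i_t\in\{0,1\}. \tag{4}$$

The stock is $s^i_t=x^i_{1,t}-d^i_{1,t}$. By *Wagner–Whitin costs* we mean costs with $f^i_t\ge0$ and $c^i_t\ge c^i_{t+1}$ throughout. Equivalently, (1) is a nonnegative combination of the $y^i_t$ and the $s^i_t$, up to an additive constant.

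Fix demands for which DLSP is feasible. A *formulation* for a class of costs is a system of linear equations and inequalities, in $x$, $y$ and any additional variables, with two properties:

- every feasible solution of DLSP extends to a solution of the system;
- for each cost in the class, the minimum of (1) over the system is the optimal value of DLSP.

The system may depend on the demands in any way, but not on the particular cost. Its *size* is the number of inequalities. Let $\sigma(m,T)$ be the maximum, over all feasible demands, of the smallest size of a formulation for the class of all costs. Define $\sigma_{\rm WW}(m,T)$ in the same way for Wagner–Whitin costs. Clearly $\sigma_{\rm WW}\le\sigma$.

We first show that the single-item Wagner–Whitin case is a sorting problem. Drop the item index, and assume that there is a first demand period $t_0$. Give period $t$ the *key* $b_t=y_{1,t}-d_t$, and put

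$$\varphi_t(y)=\sum_{\tau=1}^t y_{1,\tau}-\min_{|S|=t}\ \sum_{\tau\in S}b_\tau ,\tag{5}$$

where $S$ ranges over sets of periods.

**Lemma 1.** *Let $m=1$.*

*(a) Every feasible solution satisfies $y_{1,t_0}\ge1$ and $x_{1,t}\ge\varphi_t(y)$ for all $t$.*

*(b) If $y\in[0,1]^T$, $y_{1,t_0}\ge1$ and $x_{1,t}=\varphi_t(y)$ for all $t$, then $(x,y)$ is a convex combination of feasible solutions.*

The equations in (b) say that the sequence $y_{1,t}-x_t$ is obtained by sorting the sequence $y_{1,t}-d_t$. If $S$ consists of an initial interval and the next few demand periods, the resulting inequality in (a) is the one used in [12]. The lemma thus recasts the result of that paper in the form that we need.

**Proof of Lemma 1.** Let $y$ be binary with $y_{1,t_0}\ge1$, and cut the horizon into the maximal intervals on which $y_{1,t}$ is constant. There is no demand before the first startup. On the interval $[p,q]$ where $y_{1,t}=j\ge1$, all keys are $j-1$ or $j$. Sorting each interval therefore sorts the whole sequence, and

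$$\varphi_t(y)=\min\{d_{1,p-1}+t-p+1,\ d_{1,q}\}\qquad(p\le t\le q),$$

while $\varphi_t(y)=0$ before the first startup. This is the cumulative production of the feasible schedule that makes the demand of each interval in its first periods. Hence (b) holds for binary $y$.

In any feasible solution, $y_{1,t_0}\ge1$ and $x$ is nonincreasing on $[p,q]$. If $x_t=1$, then $x_{1,t}\ge d_{1,p-1}+t-p+1$. If $x_t=0$, then $x_{1,t}=x_{1,q}\ge d_{1,q}$. This proves (a).

For fractional $y$ we use a standard dependent rounding (cf. [2]). Take $\theta$ uniform in $[0,1)$ and define $y^\theta$ by $y^\theta_{1,t}=\lfloor y_{1,t}+\theta\rfloor$. Then $y^\theta$ is binary, has mean $y$, and satisfies $y^\theta_{1,t_0}\ge1$. Its keys are $\lfloor b_t+\theta\rfloor$. They have means $b_t$, and an ordering that sorts the $b_t$ also sorts them. Thus $\varphi_t(y^\theta)$ has mean $\varphi_t(y)$, which proves (b). □

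Our results are the following.

**Theorem 2.** *For one item,*
$$\sigma_{\rm WW}(1,T)=\Theta(T\log T)\qquad\text{and}\qquad\sigma(1,T)=\Theta(T^2).$$
*The quadratic lower bound already holds for the class of costs with $f\ge0$ and $c_t\ge c_{t+1}$ for all but two suitably chosen periods $t$.*

**Theorem 3.** *For every fixed $m\ge2$,*
$$\sigma_{\rm WW}(m,T)=\Theta(T^{m+1})\qquad\text{and}\qquad\sigma(m,T)=\Theta(T^{m+1}),$$
*where the constants depend on $m$.*

In particular, no family of $o(T^{m+1})$ additional inequalities, with or without new variables, makes the single-item descriptions of [12] exact for all Wagner–Whitin instances with $m\ge2$ items. The lower bounds use time-dependent costs. They do not cover stationary costs or approximate formulations.

## 3. Proofs

We start with the upper bounds. All lower bounds come from a covering argument (Lemma 4), which gives the bound $\Omega(T\log T)$ directly. The other lower bounds take two steps. We prove that certain lattices need a covering whose size is proportional to their number of points (Lemma 5). We then realize such a lattice of rank $m+1$ by the startup times of optimal schedules.

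### 3.1. The upper bounds

Consider the usual acyclic network whose nodes record a period $t$, the numbers $x^1_{1,t},\dots,x^m_{1,t}$, and the item made in period $t$, if any. Its arcs are the feasible choices of $x$ and $y$ in the next period. For fixed $m$ there are $O(T^{m+1})$ arcs. The unit flow polytope projects onto the convex hull of the feasible solutions, so $\sigma(m,T)=O(T^{m+1})$.

For one item and Wagner–Whitin costs we apply to (5) the relaxed comparators that Goemans [8] used for the permutahedron. If $y\ge0$, the keys of the demand periods form a nondecreasing list, and so do the keys of the other periods. Batcher's network [1] merges two such lists with $O(T\log T)$ comparators. Introduce variables for the outputs of every comparator. If its inputs are $\alpha,\beta$ and its low and high outputs are $\alpha',\beta'$, impose

$$\alpha'\le\alpha,\qquad\alpha'\le\beta,\qquad\alpha'+\beta'=\alpha+\beta .\tag{6}$$

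Let the inputs of the network be the keys and its outputs $q_1,\dots,q_T$. Add

$$0\le y\le1,\quad y_{1,t_0}\ge1,\quad x_{1,T}=d_{1,T},\quad x_{1,t}\ge\sum_{\tau=1}^t(y_{1,\tau}-q_\tau)\quad(1\le t\le T).\tag{7}$$

By Lemma 1(a), every feasible solution extends to this system: let each comparator actually sort its inputs.

Conversely, take a solution of (6)–(7) and fix $t$. Mark $t$ smallest keys, choosing an initial segment of each list. Pass the marks through the network, sending a single mark at a comparator to the low output. The marks behave like the zeros of a 0–1 input consisting of two sorted lists, so they end on the first $t$ outputs. By (6), the sum of the marked values never increases. Hence $x_{1,t}\ge\varphi_t(y)$ for all $t$.

Lowering each $x_{1,t}$ to $\varphi_t(y)$ leaves $x_{1,T}$ unchanged and does not increase a Wagner–Whitin cost. By Lemma 1(b), the system is a formulation. Its size is $O(T\log T)$.

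### 3.2. Coverings, and the bound $\Omega(T\log T)$

The next lemma is the rectangle covering argument of [14]; see also [6].

**Lemma 4.** *Suppose that a class of costs has a formulation of size $r$, and let $V$ be a set of feasible solutions. There are sets $R_1,\dots,R_r\subseteq V$ with the following property. If $v\in V$ is not optimal for some cost in the class, then some $R_l$ contains $v$ and contains no solution that is optimal for this cost.*

**Proof.** Fix an extension of each $v\in V$, and let $R_l$ consist of those $v$ whose extension has positive slack in inequality $l$. The optimal face of the linear program is obtained by setting some inequalities to equality. The extensions of optimal solutions lie in this face. The extension of a nonoptimal $v$ does not, so it has slack in one of these inequalities. □

Let $m=1$ and $n=\lfloor T/2\rfloor$, and let the demand periods be $n+1,\dots,2n$. The indices $\alpha,\beta,i,j$ below range over $1,\dots,n-1$. Solution $(\alpha,\beta)$ has two startups. It produces $\beta$ units from period $\alpha+1$ on, and $n-\beta$ units from period $n+\beta+1$ on. Consider the Wagner–Whitin costs

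$$\psi_{ij}=x_{1,i+j}+\sum_{l=1}^j y_{i+l+1,\,n+l}-j .$$

Taking $S=\{1,\dots,i\}\cup\{n+1,\dots,n+j\}$ in (5) shows that $\psi_{ij}\ge0$ on feasible solutions.

Solution $(\alpha,\beta)$ satisfies $x_{1,t}=\varphi_t(y)$. Among periods $1,\dots,2n$, the first $\alpha$ periods and the first $\beta$ demand periods have key 0, and the others have key 1. Its cost is therefore

$$\psi_{ij}=(i-\alpha)^++(j-\beta)^+-(i+j-\alpha-\beta)^+ .$$

Thus the optimal value is zero, and $(\alpha,\beta)$ is nonoptimal exactly when $(i-\alpha)(j-\beta)<0$.

For $j<\beta$, give weight $1/(\beta-j)$ to the pair consisting of solution $(\alpha,\beta)$ and cost $\psi_{\alpha+1,j}$. The total weight is $\Omega(n^2\log n)$. Say that a set $R$ *covers* such a pair if it contains the solution and contains no optimal solution for the cost. The sets of Lemma 4 cover all pairs.

Fix one set $R$. Let $B_\alpha=\{\beta:(\alpha,\beta)\in R\}$, and let $J_\alpha$ be the set of those $j$ for which $\psi_{\alpha+1,j}>0$ throughout $R$. Consider only those $\alpha$ for which both sets are nonempty. The sign condition gives

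$$\max J_\alpha<\min B_\alpha,\qquad \max B_{\alpha'}<\min J_\alpha\quad(\alpha'\ge\alpha+2).$$

By the first inequality, at most $q$ pairs in $J_\alpha\times B_\alpha$ have difference $q$. These pairs, over all $q$, therefore weigh at most $\max B_\alpha-\min J_\alpha$. By the second inequality, the intervals $[\min J_\alpha,\max B_\alpha]$ are disjoint for $\alpha$ of the same parity. So $R$ covers weight at most $2n$, and every formulation has size $\Omega(n\log n)$.

### 3.3. A covering bound for lattices

Call a rational matrix $A$ with $n$ columns *intersecting* if, whenever its columns are split into two sets, one of the sets is linearly independent. Equivalently, any two nonzero vectors in its kernel have intersecting supports; the term comes from coding theory [4]. Let
$$L=\{v\in\mathbb Z^n:Av=0\}.$$
A function $g(v)=\sum_{e=1}^ng_e(v_e)$, with arbitrary $g_e:\mathbb Z\to\mathbb R$, is *valid* if $g\le1$ on $L$.

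**Lemma 5.** *Let $A$ be intersecting and $L\ne\{0\}$. There is a constant $\gamma=\gamma(A)>0$ with the following property. Let $V\subseteq L$ be finite, and let $\mathcal R$ be a family of subsets of $V$. Suppose that for every valid $g$ and every $v\in V$ with $g(v)<1$, there is an $R\in\mathcal R$ such that $v\in R$ and $g<1$ throughout $R$. Then $|\mathcal R|\ge\gamma|V|$.*

**Proof.** We construct a random valid function that vanishes on a constant fraction of $V$ in expectation. We then show that a fixed set $R$ can serve only a bounded expected number of these points. Scale $A$ to be integral, and let $k$ be the rank of $L$. All constants depend only on $A$.

*Part 1: a random valid function.* Choose a prime $p$ such that every independent set of columns of $A$ remains independent modulo $p$. Then any two nonzero vectors of
$$C=\{w\in\mathbb F_p^n:Aw=0\}$$
have intersecting supports.

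Choose $0<\varepsilon<1/(2p)$ such that $\varepsilon$ times any absolute row sum of $A$ is less than $1/p$. A point of $\mathbb R/\mathbb Z$ has *label* $j\in\mathbb F_p$ if its distance to $j/p$ is less than $\varepsilon$. It has label $*$ if there is no such $j$.

By a *sublattice* we mean the intersection $W$ of $L$ with a linear subspace. Let $H_W$ be the image of the real span of $W$ in $(\mathbb R/\mathbb Z)^n$. This is a torus, and we give it the uniform measure. Points $\zeta\in H_L$ satisfy $A\zeta=0$ modulo 1. By the choice of $\varepsilon$,

$$\text{if no coordinate of }\zeta\in H_L\text{ has label }*,\text{ then its label vector lies in }C.\tag{8}$$

Let $U(\delta)$ be the open ball of radius $\delta$ about 0 in $(\mathbb R/\mathbb Z)^n$, in the maximum norm. There is a constant $\rho>0$ such that $U(\varepsilon/4)$ has measure at least $\rho$ in every $H_W$. To see this, partition $(\mathbb R/\mathbb Z)^n$ into $1/\rho$ boxes of diameter less than $\varepsilon/4$. One box has measure at least $\rho$ in $H_W$, and subtracting one of its points in $H_W$ moves it into $U(\varepsilon/4)$.

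Take disjoint sets $I_w$ of $4kn$ *rounds*, one set for each nonzero $w\in C$, and let $I$ be their union. For each $i\in I$ choose $\lambda_i\in\mathbb R/\mathbb Z$ and $\mu_i\in H_L$, all uniformly and independently. Put

$$h_i(v)=\lambda_iv+\mu_i\in H_L\qquad(v\in L).$$

For a coordinate $e$ and an integer $a$, let $\omega_e(a)$ be the word, indexed by $I$, formed by the labels of $\lambda_ia+\mu_{i,e}$.

For nonzero $w\in C$, let $z^w_e$ be the word equal to $w_e$ on $I_w$ and to 0 elsewhere. Two words are *close* if they differ in fewer than $2k$ positions. For fixed $e$, distinct words among the zero word and the $z^w_e$ differ in at least $4kn$ positions, so no word is close to two of them. A nonzero word $z^w_e$ determines $w$. We may therefore define

$$g_e(a)=\begin{cases}1/|\operatorname{supp}w|&\text{if }\omega_e(a)\text{ is close to a nonzero word }z^w_e,\\ 0&\text{if }\omega_e(a)\text{ is close to the zero word},\\ -n&\text{otherwise.}\end{cases}$$

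We claim that $g$ is always valid. Let $v\in L$. If the third case occurs for some coordinate, then $g(v)<0$. Otherwise, let $S_w\subseteq\operatorname{supp}w$ be the set of those $e$ for which $\omega_e(v_e)$ is close to $z_e^w\neq0$. The $n$ words $\omega_e(v_e)$ deviate from the words they are close to in fewer than $2kn$ rounds altogether, so some round in $I_w$ has no deviation. Applying (8) to that round shows that the vector equal to $w$ on $S_w$ and to 0 elsewhere lies in $C$. The sets $S_w$ are pairwise disjoint, so at most one is nonempty. Hence $g(v)\le1$.

Call $v$ *central* if $h_i(v)\in U(\varepsilon/4)$ for all $i$. Each $v\in L$ is central with probability at least $\rho^{|I|}$, and a central point has $g(v)=0$.

*Part 2: spread sets.* Let $\chi:(\mathbb R/\mathbb Z)^n\to[0,1]$ be continuous, equal to 1 on $U(\varepsilon/2)$, and equal to 0 outside $U(\varepsilon)$. By the Weierstrass theorem there is a real trigonometric polynomial

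$$P(\zeta)=\sum_{u\in\Phi}\hat P_u\exp(2\pi\mathrm i\,u\cdot\zeta),\qquad \chi-\rho/2\le P\le\chi,$$

with $\Phi\subset\mathbb Z^n$ finite.

Let $Y$ be a nonempty finite subset of a coset $v_0+W\subseteq L$ of a nonzero sublattice. We call $Y$ *$M$-spread* if, for every $u\in\Phi$ not orthogonal to $W$, each value of $u\cdot v$ is taken by at most $|Y|/M$ points of $Y$. We claim that there is a constant $K$ such that every $M$-spread set satisfies

$$\Pr[\,Y\text{ contains a central point and }g<1\text{ on }Y\,]\le KM^{-2k}.\tag{9}$$

Generate $\mu_i$ as $\xi_i+\eta_i-\lambda_iv_0$, where $\xi_i\in H_L$ and $\eta_i\in H_W$ are uniform and all the $\xi_i,\eta_i,\lambda_i$ are independent. This does not change the joint distribution of the $\lambda_i$ and $\mu_i$. For $v\in Y$ we have

$$h_i(v)=\xi_i+\eta_i+\lambda_i(v-v_0)\in\xi_i+H_W .$$

Condition on all the $\xi_i$. If some coset $\xi_i+H_W$ misses $U(\varepsilon/4)$, then $Y$ has no central point. Otherwise $U(\varepsilon/2)$ has measure at least $\rho$ in each of these cosets, so $P$ has mean at least $\rho/2$ on each of them.

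Choose $\tilde w\in W$ whose entries have greatest common divisor 1. Its reduction $w$ modulo $p$ is a nonzero element of $C$, and $\tilde w/p\in H_W$. Define the target of round $i$ as $\tau_i=\tilde w/p$ if $i\in I_w$, and $\tau_i=0$ otherwise. Say that $v$ *hits* in round $i$ if $h_i(v)-\tau_i\in U(\varepsilon)$. If $v$ misses in fewer than $2k$ rounds, then $\omega_e(v_e)$ is close to $z^w_e$ for every $e$, and so $g(v)=1$.

For a fixed nonempty $Y'\subseteq Y$, the number of its points that hit in round $i$ is at least

$$X=\sum_{v\in Y'}P(h_i(v)-\tau_i),$$

and $\mathbb EX\ge\rho|Y'|/2$. The frequencies $u$ orthogonal to $W$ contribute a constant to $X$. For any other $u\in\Phi$, averaging over $\lambda_i$ gives

$$\mathbb E\,\Big|\sum_{v\in Y'}\exp\big(2\pi\mathrm i\,u\cdot(h_i(v)-\tau_i)\big)\Big|^2=\#\{(v,v')\in Y'\times Y':u\cdot v=u\cdot v'\}\le\frac{|Y'||Y|}{M}.$$

The standard deviation of $X$ is thus at most $(|Y'||Y|/M)^{1/2}\sum_u|\hat P_u|$. By Chebyshev's inequality there is a constant $K_0$ such that

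$$\Pr[X<\rho|Y'|/4]\le K_0/M\qquad\text{whenever }|Y'|\ge(\rho/4)^{|I|}|Y|.\tag{10}$$

Now expose the rounds one at a time, starting with $Y'=Y$. If at least a fraction $\rho/4$ of the current set $Y'$ hits, keep only the points that hit. Otherwise declare the round a *failure* and leave $Y'$ unchanged. By (10), each round fails with probability at most $K_0/M$, given the earlier rounds. The probability of at least $2k$ failures is therefore at most $\binom{|I|}{2k}(K_0/M)^{2k}$. With fewer failures, every point of the final nonempty set has $g=1$. This proves (9).

*Part 3: arbitrary sets.* We partition a set $R\subseteq V$ into spread sets, in the spirit of the density-restoring partitions of [9]. Suppose that $r$ points remain, and put $M=r^{1/k}$. Start with all remaining points as $Y$, and with $W=L$. As long as some $u\in\Phi$ not orthogonal to $W$ has a level set containing more than $|Y|/M$ points of $Y$, replace $Y$ by these points and $W$ by $W\cap u^\perp$.

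Each step lowers the rank of $W$ by one. After $k$ steps, more than $r/M^k=1$ points would lie in a coset of $\{0\}$, which is impossible. The procedure therefore ends with an $r^{1/k}$-spread set. Remove this set and repeat.

Number the points of $R$ in reverse order of removal. Point number $j$ is removed when $r\ge j$. By (9), the probability that it is central and that $g<1$ on $R$ is at most $K/j^2$. Hence

$$\sum_{v\in R}\Pr[\,v\text{ is central and }g<1\text{ on }R\,]\le 2K .$$

By hypothesis, every central point of $V$ belongs to some $R\in\mathcal R$ on which $g<1$. Taking expectations gives $\rho^{|I|}|V|\le2K|\mathcal R|$. □

To apply the lemma, let $\mathcal C$ be a convex cone of costs that contains the Wagner–Whitin costs. Call a set of feasible solutions *selectable* if it is the set of optimal solutions for a cost in $\mathcal C$. We will repeatedly use the following rule.

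> If $F$ is selectable, and a function $\psi$ agrees on $F$ with a cost in $\mathcal C$ up to a constant, then the set of minimizers of $\psi$ on $F$ is selectable.

Indeed, it suffices to add a large multiple of the cost that selects $F$. Note also the following special case. If every solution in $F$ has exactly one startup in some group of variables $y^i_t$, then any function of the position of this startup agrees on $F$, up to a constant, with a nonnegative startup cost.

**Corollary 6.** *Let $A$ be intersecting, let $L$ have rank $k\ge1$, and put $V=L\cap[-N,N]^n$. Suppose that there are $n$ disjoint groups of startup variables, each indexed by $-N,\dots,N$, and a selectable set $F$ whose solutions have exactly one startup in each group. If the resulting index vectors are exactly the points of $V$, then every formulation for $\mathcal C$ has size $\Omega(N^k)$, with a constant depending only on $A$.*

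**Proof.** Represent each $v\in V$ by one solution in $F$. Let $\mathcal R$ consist of the sets of Lemma 4 and of $V$ itself. Let $g$ be valid. If $g<1$ on $V$, then the set $V$ meets the requirement of Lemma 5. Otherwise the solutions in $F$ with $g=1$ minimize $-g$ on $F$. They form a selectable set, and Lemma 4 supplies the required sets. Hence $|\mathcal R|\ge\gamma|V|=\Omega(N^k)$. □

### 3.4. Lattices of schedules

The horizons below have length proportional to $N+1$. For other values of $T$, take $N$ as large as possible and append periods without demand. By (2), nothing is produced in these periods.

**Proof of Theorem 2.** Only the quadratic lower bound remains. Take three consecutive blocks of $2N+2$ periods, with demand in the last $3N+3$ periods. Let $\mathcal C$ be the class of costs with $f\geq0$ in which $c_t<c_{t+1}$ is allowed only at the ends of the first two blocks.

The cost that charges $+1$ for production in the first period of a block, and $-1$ for production in its last period, belongs to $\mathcal C$. Minimize this cost and then the number of startups. In a selected solution, block $e$ has one startup and produces in exactly its last $N+1-a_e$ periods, where $|a_e|\le N$. Such a schedule is feasible if and only if $a_1+a_2+a_3=0$. The matrix $(1\ \ 1\ \ 1)$ is intersecting, so Corollary 6 gives the bound $\Omega(N^2)$. □

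For $m\ge2$ we put $n=2m+2$ and use the system

$$a_1+\dots+a_m+\tfrac12a_{m+1}=0,\tag{11}$$

$$\tfrac12a_{m+1}+a_{m+2}+\dots+a_{2m}+\tfrac12a_{2m+1}=0,\tag{12}$$

$$a_2+\dots+a_{2m+1}-a_{2m+2}=0,\tag{13}$$

$$\sum_{e=2}^{2m}z_{ie}a_e=0\qquad(3\le i\le m).\tag{14}$$

It has $m+1$ equations, so its lattice $L$ of integer solutions has rank at least $m+1$.

**Lemma 7.** *There are positive integers $z_{ie}$ for which the matrix of (11)–(14) is intersecting.*

**Proof.** Put $u=(1,0,1)$, $v=(0,1,1)$ and $w=(0,0,1)$. The columns of (11)–(13) are, in order,

$$u-w,\quad \underbrace{u,\dots,u}_{m-1},\quad \tfrac12(u+v),\quad \underbrace{v,\dots,v}_{m-1},\quad \tfrac12(v+w),\quad -w .$$

No four of these six directions are coplanar. The coplanar triples are

$$\{u,w,u-w\},\quad\{u,v,u+v\},\quad\{v,w,v+w\},\quad\{u-w,u+v,v+w\},$$

and any two of them meet. Hence, whenever the columns are split into two sets, one set has rank 3.

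Let $r(S)$ be the rank of a set $S$ of these columns. After $m-2$ generic real rows are appended, the rank of $S$ becomes $\min\{|S|,r(S)+m-2\}$. Every set of at most $m$ columns is then independent, because $r(S)=1$ implies $|S|\le m-1$. If the columns are split into two sets of size $m+1$, the set with $r(S)=3$ is independent. So the enlarged matrix is intersecting.

Columns $1$, $2m+1$ and $2m+2$ of the first three rows are independent. Row operations can therefore make the new rows vanish in these columns, which gives the form (14) with real $z_{ie}$. The required independences are expressed by finitely many minors. These are nonzero polynomials in the $z_{ie}$, so they are simultaneously nonzero at some positive integer point. □

**Proof of Theorem 3.** It remains to prove that $\sigma_{\rm WW}(m,T)=\Omega(T^{m+1})$. Let $\mathcal C$ be the Wagner–Whitin costs. Fix the $z_{ie}$ of Lemma 7, and put $V=L\cap[-N,N]^n$.

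*Part 1: the instance.* Fix an even $Q\ge2$ with $Q>\sum_iz_{ie}$ for all $e$. Put $\ell=(N+1)Q$ and $T_0=2n\ell$. The horizon consists of *blocks* $B_1,\dots,B_n$ of $2\ell$ periods each and three *stretches* $G_1,G_2,G_3$ of $2T_0$ periods each, in the order

$$B_1,\ B_2,\ \dots,\ B_{2m},\ G_1,\ B_{2m+1},\ G_2,\ B_{2m+2},\ G_3 .$$

Thus $T=7T_0$. The *switch period* of $B_e$ with index $a_e\in\{-N,\dots,N\}$ is period number $\ell+Qa_e+1$ of that block. We denote it by $t_e$.

Call $B_2,\dots,B_{2m}$ the *middle blocks*. The *pattern* of a middle block $B_e$ is a fixed word of length $Q$, repeated throughout the block. It has $z_{ie}$ occurrences of item $i$ for each $i\ge3$, and item 2 in all other positions.

For $a\in\{-N,\dots,N\}^n$, *plan $a$* is the following schedule, with no unnecessary startups.

- In $B_1$ the machine is idle before $t_1$, and makes item 1 from $t_1$ on.
- In a middle block $B_e$ it follows the pattern before $t_e$, and makes item 1 from $t_e$ on.
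- It makes item 2 from the beginning of $G_1$ through period $t_{2m+1}-1$.
- From $t_{2m+1}$ on it makes $2T_0+(\ell-Qa_{2m+1})/2$ units of item 1, and is then idle through period $t_{2m+2}-1$.
- It makes item 2 from $t_{2m+2}$ through $T$.

Item 1 has demand in the following periods:

- the last period of $B_1$;
- the last $m\ell-\ell/2-1$ periods of $B_2\cup\dots\cup B_m$;
- the last $(m-1)\ell$ periods of $B_{m+2}\cup\dots\cup B_{2m}$;
- the even-numbered periods of $B_{m+1}$ and of $B_{2m+1}$;
- all periods of $G_2$.

For $i\ge2$, let $\Delta_i$ be the production of item $i$ in plan $0$. Item $i$ has demand in the last $\Delta_i$ periods of the horizon. For these items (2) is equivalent to $x^i_{1,T}=\Delta_i$, which plan $a$ satisfies if and only if (13) and (14) hold.

In plan $a$, the stock of item 1 just before $t_{m+1}$ is

$$\sum_{e=1}^m(\ell-Qa_e)-\Big(m\ell-\frac\ell2\Big)-\frac{\ell+Qa_{m+1}}2 .\tag{15}$$

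This is $-Q$ times the left-hand side of (11). From that moment until just before $t_{2m+1}$, the stock changes by

$$\sum_{e=m+1}^{2m}(\ell-Qa_e)-\frac{\ell-Qa_{m+1}}2-(m-1)\ell-\frac{\ell+Qa_{2m+1}}2 ,\tag{16}$$

which is $-Q$ times the left-hand side of (12).

Let $a\in V$, so that (15) and (16) vanish. The demand in $B_1$ is met. By the end of $B_m$ the plan has made all of item 1 that is due before $t_{m+1}$. By the end of $B_{2m}$ it has made all that is due before $t_{2m+1}$. Stock cannot increase during a run of consecutive demand periods, so it is nonnegative throughout the two runs that end at these moments. From $t_{m+1}$ the plan makes item 1 in every period to the end of the block, and from $t_{2m+1}$ it makes exactly the remaining demand without interruption. Thus plan $a$ is feasible for every $a\in V$.

*Part 2: selecting the plans.* We apply the selection rule in five steps. Every step retains all plans $a\in V$.

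(i) Set all startup variables to zero, by minimizing their sum, with the following exceptions:

- item 1 in the switch periods of $B_1,\dots,B_{2m+1}$;
- items $2,\dots,m$ in the middle blocks;
- item 2 in the first period of $G_1$ and in the switch periods of $B_{2m+2}$.

(ii) An item that is now made somewhere in a stretch must be made in its first period. So each stretch is used by at most one item. The blocks have total length $T_0$. Item 2 has demand at least $4T_0$, and hence uses at least two stretches. Item 1 has demand at least $2T_0$, all due by the end of $G_2$, and hence uses $G_1$ or $G_2$. If it used $G_1$, then by (i) item 2 could use neither $G_1$ nor $G_2$. The stretches are therefore used by items $2,1,2$, in this order.

It follows that a production run of item 1 begins in $B_{2m+1}$, and that a run of item 2 begins in $B_{2m+2}$. A run of item 1 also begins in $B_1$, because of the demand there. Minimize the number of startups in these three blocks. Each then has exactly one startup, in periods $t_1$, $t_{2m+1}$ and $t_{2m+2}$, and the three runs begin in these periods.

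(iii) Nothing is made before $t_1$, and no item $i\ge2$ is made in $[t_{2m+1},t_{2m+2}-1]$. Counting the periods of $[t_1,t_{2m+1}-1]\cup[t_{2m+2},T]$ gives

$$(t_{2m+1}-t_1)+(T+1-t_{2m+2})-d^1_{1,\,t_{2m+1}-1}\ \ge\ \sum_{i\ge2}\Delta_i .\tag{17}$$

The left-hand side is a sum of functions of single startup positions, so we may minimize it. The plans $a\in V$ attain equality. In every remaining solution the machine is therefore busy in all the periods counted, and the stock of item 1 is zero just before $t_{2m+1}$.

(iv) For every $t$ from the last period of $B_1$ to the last period of $B_{2m}$, we now have

$$\sum_{j=1}^m s^j_t=t+1-t_1-\sum_{j=1}^m d^j_{1,t}.$$

Hence $-s^i_t$ equals $t_1+\sum_{j\ne i}s^j_t$ up to a constant, and so agrees with a Wagner–Whitin cost on the remaining solutions. Since $x^i_t=s^i_t-s^i_{t-1}+d^i_t$, the same is true of both $x^i_t$ and $-x^i_t$ in the middle blocks.

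We may thus require the following in each middle block: an item $i\ge2$ is made only where the pattern prescribes it, and item 1 is made in the last period but not in the first. Each middle block then contains a startup of item 1. Minimizing their number leaves exactly one, in a switch period $t_e$. Item 1 is made precisely from $t_e$ to the end of the block. As the machine is not idle, it follows the pattern before $t_e$.

(v) Every remaining solution now has the production schedule of a plan $a$, where $a$ lists the indices of $t_1,\dots,t_n$. Feasibility gives (13) and (14). By (iii), the quantities (15) and (16) sum to zero. The stock (15) is nonnegative and is a sum of functions of single startup positions. Minimizing it makes it zero, so (11) and (12) hold as well.

We have obtained a selectable set whose index vectors are exactly the points of $V$. The groups are the startup variables of item 1 in the switch periods of $B_1,\dots,B_{2m+1}$, and those of item 2 in the switch periods of $B_{2m+2}$. By Lemma 7 and Corollary 6, every formulation for Wagner–Whitin costs has size $\Omega(N^{m+1})=\Omega(T^{m+1})$. Together with Section 3.1, this proves the theorem. □
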